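# On threshold models with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold models with Gaussian noise are known to imitate long memory. This paper shows that they can possess it, with any Hurst exponent in $(1/2,1)$, even when the regime is simply the sign of the last observation. For two-regime threshold $\mathrm{ARMA}(p,q)$ models with delay one, this is possible if and only if $p\ge1$ and $p+q\ge2$.

*Keywords:* ACF; ergodicity; feedback; Hurst exponent; long memory; random walks in cones; thresholds

## 1. Introduction

Threshold models switch between finitely many linear equations according to the past of the series; see Tong [21]. It has long been observed that such feedback can produce something resembling long memory. Granger and Teräsvirta [12] found this in the model $y_n=\operatorname{sign}(y_{n-1})+e_n$. Li, Ling and Tong [16] showed that the autocorrelation function (ACF) of a threshold moving-average (TMA) model need not cut off, and can decay arbitrarily slowly under thin-tailed noise. However, they also proved that the decay is exponential for every fixed model, and they remarked on how little had come of attempts to find a nonlinear autoregression with true long memory.

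Known constructions go outside the ordinary threshold class. Diebold and Inoue [8] let the parameters vary with the sample size; see Hualde and Nielsen [13] for a review of related work. Leipus and Surgailis [15] and Davidson and Sibbertsen [5] assume that the regime durations follow a power law. Kapetanios [14], whose aim is closest to that of this paper, reports arbitrary degrees of long memory for autoregressions whose regimes are defined for the purpose. Gourieroux and Robert [11] study persistence produced by a state-dependent switching probability. Diffusions with suitably chosen coefficients can also have long memory; see Chen, Hansen and Carrasco [4] and Miccichè [19]. Within the threshold autoregressive (TAR) class, Meitz and Saikkonen [17] showed that geometric ergodicity can fail, but their result requires noise without exponential moments.

In this paper, we show that the ordinary two-regime model, with fixed coefficients and independent Gaussian noise, already has long memory in the strict sense. We give an explicit $\mathrm{TAR}(2)$ family and an explicit threshold ARMA, or $\mathrm{TARMA}(1,1)$, family, and we determine the exact rate of decay of their ACFs. Each family attains every Hurst exponent in $(1/2,1)$. The first has Pareto tails and the second has sub-Gaussian tails. The orders cannot be lowered, so we obtain the complete list of orders at which long memory occurs. To our knowledge, no example was previously known in this class.

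The $\mathrm{TAR}(2)$ family conceals a planar random walk in a wedge. The relevant exponent goes back to Spitzer [20], and Lyapunov and harmonic functions of the kind used below are familiar from Aspandiiarov *et al.* [1] and Denisov and Wachtel [7]. Dembo, Ding and Yan [6] connected such cones with the persistence probabilities of linear autoregressions. The $\mathrm{TARMA}(1,1)$ family works like the trap model of Bouchaud [2]. Its level-plus-noise form resembles the model of Engle and Smith [10].

Section 2 introduces the two families and treats their stationarity and ergodicity. Section 3 gives their ACFs and the classification of orders. Section 4 contains some remarks, and the proofs are in the Appendix.

## 2. Stationarity and ergodicity of two threshold models

The two-regime $\mathrm{TARMA}(p,q)$ model with delay one is

$$
y_n=\begin{cases}\mu_1+\sum_{i=1}^p\phi_{1i}y_{n-i}+e_n+\sum_{i=1}^q\theta_{1i}e_{n-i},&\text{if } y_{n-1}\le r,\\[3pt] \mu_2+\sum_{i=1}^p\phi_{2i}y_{n-i}+e_n+\sum_{i=1}^q\theta_{2i}e_{n-i},&\text{if } y_{n-1}>r,\end{cases}\tag{2.1}
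$$

where $\{e_n\}$ is i.i.d. and any coefficient may be zero. A *stationary solution* is a strictly stationary sequence $\{(y_n,e_n)\}$ satisfying (2.1), with $e_n$ independent of $\{(y_i,e_i):i<n\}$.

For $0<b<1/2$, put

$$
a=\frac{7b}{8-4b^2},\qquad \kappa=\frac{1-4b^2}{2-b^2}.
$$

The first family is

$$
y_n=\begin{cases}a\,y_{n-1}+\frac14y_{n-2}+e_n,&\text{if } y_{n-1}\le0,\\[2pt] -b\,y_{n-1}-2y_{n-2}+e_n,&\text{if } y_{n-1}>0.\end{cases}\tag{2.2}
$$

Define an angle $\xi\in(0,\pi/2)$ and an exponent $\nu$ by

$$
\cos\xi=\frac{4b+a}{5/4+4b^2+a^2+\kappa^2/4},\qquad \nu=\frac{\pi}{\xi}.\tag{2.3}
$$

The cosine tends to $0$ as $b\to0$ and to $1$ as $b\to1/2$. Hence $\nu$ takes every value in $(2,\infty)$.

**Theorem 2.1.** *Suppose that $e_1$ has mean zero, variance one, finite moments of all orders and a continuous, strictly positive density. Then (2.2) has a stationary solution, which is unique in law and ergodic. If $\nu>4$, there are constants $c_\pm>0$ such that*

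$$
\mathbb P(\pm y_0>t)\sim c_\pm t^{-(\nu-2)}\qquad\text{as } t\to\infty.
$$

*In particular, $y_0$ then has finite variance.*

The skeleton (noise-free version) of (2.2) has three sectors filled with periodic orbits. Inside them, the noise accumulates as a random walk in a wedge of angle $\xi$. When the walk leaves the wedge, the process falls into the stable lower regime and collapses to the scale of the noise.

The second family is, for $0<\theta<1$,

$$
y_n=\begin{cases}e_n-\theta e_{n-1},&\text{if } y_{n-1}\le0,\\ y_{n-1}+e_n-e_{n-1},&\text{if } y_{n-1}>0.\end{cases}\tag{2.4}
$$

**Theorem 2.2.** *Suppose that $e_1$ is standard normal. Then (2.4) has an a.s. unique stationary solution. It is ergodic, $y_n$ is a measurable function of $(e_n,e_{n-1},\dots)$, and $\mathbb E\exp(ty_0^2)<\infty$ for some $t>0$.*

In (2.4), the level $y_n-e_n$ is held fixed for as long as the series stays positive. In Example 3.1 of [16], the memory lengthens as two fixed levels are moved apart. Here the feedback itself selects arbitrarily high levels.

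## 3. The ACF of threshold models

Write $\gamma_k=\operatorname{Cov}(y_0,y_k)$, so that the ACF is $\gamma_k/\gamma_0$. We say that $\{y_n\}$ has *long memory with Hurst exponent* $H\in(1/2,1)$ if

$$
\sum_{k=0}^n\gamma_k\sim n^{2H-1}L(n)
$$

for a positive, slowly varying function $L$. The ACF is then not summable, and $\operatorname{Var}(y_1+\dots+y_n)\sim n^{2H}L(n)/H$.

**Theorem 3.1.** *Suppose that the conditions of Theorem 2.1 hold and $\nu>4$. Then there are constants $C_0,\dots,C_5$ with $C_0+\dots+C_5>0$ such that model (2.2) satisfies*

$$
\gamma_k=\bigl(C_{k\bmod 6}+o(1)\bigr)\,k^{2-\nu/2}.
$$

*In particular, if $4<\nu<6$, it has long memory with $H=2-\nu/4$.*

The exponent does not depend on the distribution of the noise. The amplitude is periodic in the lag, a feature that the second family does not share.

**Theorem 3.2.** *Suppose that $e_1$ is standard normal, and let $\lambda=\theta^{-2}-1$. Then model (2.4) satisfies*

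$$
\gamma_k\sim\frac{2(4\pi)^{\lambda/2}\Gamma(\lambda)}{\theta}\,(\log k)^{1+\lambda/2}\,k^{-\lambda}.
$$

*In particular, if $1/\sqrt2<\theta<1$, it has long memory with $H=1-\lambda/2$.*

These two theorems lead to the main result.

**Theorem 3.3.** *Consider model (2.1) with standard normal noise.*

(a) *If $p\ge1$ and $p+q\ge2$, then for every $H\in(1/2,1)$ there are coefficients for which the stationary solution exists, is unique in law, is ergodic and has long memory with Hurst exponent $H$. One can take $r=\mu_1=\mu_2=0$.*

(b) *For all other $(p,q)$, every stationary solution has finite variance and $\gamma_k=O(\rho^k)$ for some $\rho\in(0,1)$.*

Part (b) is essentially known. It is due to [16] when $p=0$, and for $\mathrm{TAR}(1)$ models it follows from Chan *et al.* [3] and a standard drift argument.

**Example 3.1.** Taking $b=1/4$ in (2.2) gives

$$
y_n=\begin{cases}\frac7{31}y_{n-1}+\frac14y_{n-2}+e_n,&\text{if } y_{n-1}\le0,\\[2pt] -\frac14y_{n-1}-2y_{n-2}+e_n,&\text{if } y_{n-1}>0.\end{cases}
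$$

Here $\cos\xi=2356/3053$ and $\nu\approx4.56$. The tail index is about $2.56$, and $H\approx0.86$.

**Example 3.2.** Taking $\theta=\sqrt{2/3}$ in (2.4) gives $\gamma_k\sim C(\log k)^{5/4}k^{-1/2}$ and $H=3/4$, although all moments of $y_n$ are finite.

## 4. Concluding remarks

A single on-off switch is enough to turn Gaussian white noise into a long-memory series. Hyperbolic decay of the ACF therefore does not rule out a low-order threshold model. Also, from order two onwards, an ergodic Gaussian TAR model with finite variance need not be geometrically ergodic, and its sample mean need not have variance of order $1/n$.

Like unit-root models, both families impose exact restrictions on the coefficients. We do not claim that long memory persists under perturbation. Long memory is meant throughout in the second-order sense, and the limit laws of the partial sums are not studied here.

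## Appendix: Proofs of theorems

The letters $c$ and $C$ denote positive constants that may change from line to line. For $x\in\mathbb R^2$, $|x|$ is the maximum norm. For $z\in\mathbb C$, $|z|$ is the modulus.

### A.1. Proof of Theorem 2.1

Let $X_n=(y_n,y_{n-1})$ and $\iota=(1,0)$, regarded as columns. Then $X_{n+1}=S(X_n)+e_{n+1}\iota$, where $S(x)=Ax$ if $x_1>0$ and $S(x)=Bx$ otherwise, with

$$
A=\begin{pmatrix}-b&-2\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}a&1/4\\1&0\end{pmatrix}.
$$

Let $P$ be the transition kernel, $Q=P^6$ and $\eta=1+|e_1|+\dots+|e_6|$.

**The skeleton.** Extend

$$
(w_0,\dots,w_5)=(0,\ 2,\ -2b,\ \kappa,\ 4a,\ -1)
$$

with period six, and put $v_j=(w_j,w_{j-1})$. Let $A_j=B$ if $j\equiv2\pmod3$ and $A_j=A$ otherwise. The identities $\kappa=\frac12-2ab$ and $b(4-\kappa)=4a$ give

$$
A_jv_j=v_{j+1}\qquad\text{for all } j.
$$

Let $K_j=\{\alpha v_j+\beta v_{j+3}:\alpha,\beta>0\}$, so that $K_{j+3}=K_j$. On $K_j$ the map $S$ equals $A_j$, and it sends $K_j$ onto $K_{j+1}$.

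The vectors $v_0,v_3,v_1,v_4,v_2,v_5$ are in anticlockwise order. Hence the complement $G$ of $K=K_0\cup K_1\cup K_2$ is the union of the closed sectors

$$
G_1=\operatorname{cone}(v_3,v_1),\qquad G_2=\operatorname{cone}(v_4,v_2),\qquad G_3=\operatorname{cone}(v_5,v_0).
$$

Write $\mathbb R_-^2$ for the closed negative quadrant and $N=\operatorname{cone}((-a,-1),(-1,0))$. Computing the images of the generators gives

$$
\begin{gathered}
AG_1=G_2,\qquad B(G_2\cap\{x_1\le0\})=G_1,\qquad A(G_2\cap\{x_1\ge0\})\subset G_3,\\
BG_3=\mathbb R^2_-\subset G_3,\qquad B\mathbb R_-^2=N\subset\mathbb R_-^2 .
\end{gathered}\tag{A.1}
$$

The set $N\setminus\{0\}$ lies in $\{x_1<0\}$ and in the interior of $G_3$. Since $0<a<1/2$, we also have $|B^2x|\le\frac34|x|$.

A *skeleton path* is a sequence in which $x$ is followed by $Ax$ if $x_1>0$, by $Bx$ if $x_1<0$, and by either if $x_1=0$. By (A.1) and $Av_0=v_1$, a skeleton path cannot leave $G$, and it cannot leave $\overline K\cup G_3$.

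**The random walk.** Given $j$ and $X_0=x=\alpha_0v_j+\beta_0v_{j+3}$, define

$$
\tilde X_0=x,\qquad \tilde X_{i+1}=A_{j+i}\tilde X_i+e_{i+1}\iota .
$$

Then $\tilde X_i=\alpha_iv_{j+i}+\beta_iv_{j+i+3}$, where

$$
(\alpha_i,\beta_i)=(\alpha_0,\beta_0)+\sum_{l=1}^ie_l\,g_{j+l}\tag{A.2}
$$

and $g_l$ is the coordinate vector of $\iota$ in the basis $(v_l,v_{l+3})$. Explicitly,

$$
g_0=\kappa^{-1}(-2b,1),\qquad g_1=(1/2,0),\qquad g_2=\kappa^{-1}(a,-1/2),
$$

and $g_{l+3}$ is $g_l$ with its entries exchanged. Six steps of (A.2) thus have a nonsingular covariance matrix $\Sigma$. Its diagonal entries both equal $\kappa^{-2}(5/4+4b^2+a^2+\kappa^2/4)$, and its off-diagonal entries equal $-\kappa^{-2}(4b+a)$.

By (2.3), $\Sigma^{-1/2}$ followed by a rotation maps the open positive quadrant onto the wedge

$$
W=\{z\in\mathbb C:0<\arg z<\xi\}.
$$

We write $z$ for the image of $(\alpha,\beta)$ under this map. Exchanging $\alpha$ and $\beta$ reflects $z$ in the bisector of $W$. For $j=0,1,2$, this gives a linear coordinate $z(x)$ on and near $K_j$, with $|z(x)|\asymp|x|$, and

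$$
z(\tilde X_6)=z(x)+\zeta,\qquad \mathbb E\zeta=0,\qquad \operatorname{Cov}\zeta=I,\qquad|\zeta|\le C\eta .
$$

Let $K_j^\delta$ be the enlargement of $K_j$ given by $-\delta<\arg z<\xi+\delta$, and let $K^\delta$ be the union of the three enlargements. Take $\delta$ so small that the closures of $K_0^{2\delta},K_1^{2\delta},K_2^{2\delta}$ and $N$ meet pairwise only at $0$. We also require the first three closures, with $0$ removed, to lie in $\{x_2<0\}$, $\{x_1>0\}$ and $\{x_1<0\}$, respectively.

A *break* occurs at the first time $i$ at which $S$ applies to $X_i$ a matrix other than $A_{j+i}$. Up to and including that time, $X_i=\tilde X_i$. As long as $\tilde X_i\in K^{2\delta}_{j+i}$, the condition for a break is

$$
j+i\equiv0\ (\mathrm{mod}\ 6)\ \text{ and }\ \beta_i\le0,\qquad\text{or}\qquad j+i\equiv3\ (\mathrm{mod}\ 6)\ \text{ and }\ \alpha_i\le0.\tag{A.3}
$$

At such a break, $X_i\in\mathbb R^2_-$.

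**Lemma A.1.** *For each $s\in(2,\nu)$, there is a function $V(x)\asymp|x|^s$ such that*

$$
QV(x)\le V(x)-c|x|^{s-2}-c|x|^s\mathbb 1_G(x)+C\qquad\text{for all } x.
$$

*Proof.* Fix $s'\in(s,\nu)$, and decrease $\delta$ so that $s'(\xi/2+2\delta)<\pi/2$. On the wedge enlarged by $2\delta$, the function

$$
U(z)=|z|^s\cos\bigl(s'(\arg z-\xi/2)\bigr)\tag{A.4}
$$

satisfies $U\ge c|z|^s$ and $\Delta U=(s^2-s'^2)|z|^{-2}U\le-c|z|^{s-2}$. Let $T_i=G_i\setminus K^\delta$. For a large constant $L$, define

$$
V=U\ \text{on }K^\delta,\qquad V=Lx_1^s\ \text{on }T_1,\qquad V=Lx_2^s\ \text{on }T_2,\qquad V=L^{-1}|x|^s\ \text{on }T_3 .
$$

We work on the event $\{\eta\le\delta_0|x|\}$, with $\delta_0$ small and chosen after $L$. On its complement $|X_6|\le C\eta$, so the complement contributes $O(1)$ to $QV$. By homogeneity and compactness, any sequence of realizations with $\eta/|x|\to0$ has a subsequence along which $(X_i/|x|)_{i\le6}$ converges to a skeleton path.

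*Case 1: $x\in T_3$.* By (A.1), the only skeleton path from $x$ is $B^ix$. Its sixth term lies in $N\setminus\{0\}$, which is in the interior of $T_3$, and has norm at most $(3/4)^3|x|$. Hence $V(X_6)\le V(x)/2$ for small $\delta_0$.

*Case 2: $x\in T_1\cup T_2$.* If $X_6\notin T_1\cup T_2$, then $V(X_6)\le C|x|^s$ with $C$ independent of $L$. This is at most $V(x)/2$ for large $L$.

A nonzero skeleton path that starts and ends in $T_1\cup T_2$ avoids $\overline K\cup G_3$. By (A.1), it alternates between $G_1$, where it uses $A$, and $G_2$, where it uses $B$. A step from $G_1$ turns $x_1$ into the new $x_2$. A step from $G_2$ produces the new first coordinate $ax_1+x_2/4\le x_2/4$. Six steps therefore multiply $V$ by at most $64^{-s}$. Since $V$ is continuous on the closed set $T_1\cup T_2$, we again have $V(X_6)\le V(x)/2$ for small $\delta_0$.

*Case 3: $x\in K_j^\delta$.* Here $\tilde X_i\in K_{j+i}^{2\delta}$ for $i\le6$. If there is no break at times $0,\dots,5$, then (A.3) gives $\alpha_6,\beta_6\ge-C\eta$. So $X_6\in K_j^\delta$ and $V(X_6)=U(z+\zeta)$.

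If there is a break at a time $i\le5$, then $BX_i\in N$ and the remaining steps all use $B$. So $X_6=B^{6-i}X_i+O(\eta)\in T_3$, and $V(X_6)\le CL^{-1}|x|^s$. For large $L$, in both situations,

$$
V(X_6)\le U(z+\zeta)-c|x|^s\mathbb 1(\text{a break occurs by time }5).
$$

By Taylor's formula, for large $|x|$,

$$
\mathbb E[U(z+\zeta);\eta\le\delta_0|x|]=U(z)+\tfrac12\Delta U(z)+O(|x|^{s-3}).
$$

Finally, if $x\in K_j^\delta\cap G$, then $\alpha_0\le0$ or $\beta_0\le0$. By (A.2) and (A.3), a break then occurs whenever a certain linear form in $e_1,\dots,e_5$ is nonpositive. Only finitely many forms arise, so this has probability at least $c$. The lemma follows. $\square$

The kernel $P^2$ has a density that is bounded away from zero on compact subsets of $\mathbb R^2\times\mathbb R^2$. So $P$ and $Q$ are irreducible and aperiodic, and compact sets are small. By Lemma A.1 and Foster's criterion [18, Theorem 11.3.4], $Q$ is positive Harris recurrent, with a unique invariant law $\Pi$. Since $\Pi P$ is also $Q$-invariant, $\Pi P=\Pi$. This proves existence, uniqueness and ergodicity.

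A drift inequality $QV\le V-f+C$ with $V,f\ge0$ implies $\Pi f\le C$ [18, Theorem 14.3.7]. Hence, in stationarity,

$$
\mathbb E|X_0|^{s-2}+\mathbb E[|X_0|^s;X_0\in G]<\infty\qquad(2<s<\nu).\tag{A.5}
$$

Assume from now on that $\nu>4$. Let $\mathcal U$ be the class of functions $u\in C^3(W)\cap C(\overline W)$ that vanish on $\partial W$ and satisfy

$$
\|u\|:=\max_{0\le i\le3}\ \sup_{z\in W}\ |z|^{i-\nu}|\nabla^iu(z)|<\infty .
$$

It contains the positive harmonic function $h(z)=\operatorname{Im}z^\nu$. For fixed $j\in\{0,1,2\}$, regard $u$ and its Laplacian $\Delta u$ in the variable $z$ as functions of $x\in K_j$, and extend them by zero to $\mathbb R^2$. Put $\mathcal Eu=Qu-u-\frac12\Delta u$.

**Lemma A.2.** *There is a $\Pi$-integrable function $\Xi$ such that $|\mathcal Eu|\le\|u\|\,\Xi$ for all $u\in\mathcal U$.*

*Proof.* Let $\|u\|=1$. We have $\mathcal Eu(x)=\mathbb E_xY$, where

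$$
Y=u(X_6)-\mathbb 1_{K_j}(x)\bigl[u(z)+\nabla u(z)\cdot\zeta+\tfrac12\,\zeta\cdot\nabla^2u(z)\zeta\bigr].
$$

If $\eta>\delta_0|x|$, then $|Y|\le C\eta^\nu$. Suppose that $\eta\le\delta_0|x|$, with $\delta_0$ small. Since $A$ and $B$ are invertible, $|X_i|\asymp|x|$ for $i\le6$.

If $X_0,\dots,X_6\in K$, the sectors are visited cyclically and $X_6=\tilde X_6$ lies in the same sector as $x$. Taylor's formula in the convex set $W$ gives $|Y|\le C\eta^3|x|^{\nu-3}$.

Otherwise, let $i\le6$ be the first time with $X_i\in G$. Either $i=0$, or $X_i=\tilde X_i$ and $\min(\alpha_i,\beta_i)\le0$. In both cases $\operatorname{dist}(x,G)\le C\eta$.

Since $G$ contains the axis $\{x_1=0\}$, every point has a nearest point of $G$ on the same closed side of that axis. As skeleton paths cannot leave $G$, it follows that $\operatorname{dist}(S(x'),G)\le C\operatorname{dist}(x',G)$ for all $x'$. So $\operatorname{dist}(X_6,G)\le C\eta$ as well. Because $u$ vanishes on $G$, every term of $Y$ is now $O(\eta|x|^{\nu-1})$.

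Altogether,

$$
|Y|\le C\Bigl(\eta^\nu+\eta^3|X_0|^{\nu-3}+\eta\sum_{i=0}^6|X_i|^{\nu-1}\mathbb 1_G(X_i)\Bigr).
$$

The right-hand side has finite stationary expectation, by Hölder's inequality and (A.5) with $s\in(\nu-1,\nu)$. $\square$

**Lemma A.3.** *There is a constant $c_*>0$ with the following property. Let $\Lambda$ be the measure that vanishes on $G$ and equals $c_*h(z)|z|^{-2\nu}\,dz$ on each $K_j$, where $dz$ denotes area. Then*

$$
R^{\nu-2}\,\mathbb E\psi(X_0/R)\to\int\psi\,d\Lambda\qquad(R\to\infty)
$$

*for every bounded continuous $\psi$ that vanishes near $0$.*

*Proof. Step 1: convergence.* Fix $j$ and $\chi\in C_c^\infty(\mathbb C\setminus\{0\})$. The function $\chi$ need not vanish on $\partial W$. Its Green potential

$$
u(z)=\frac1\pi\int_W\log\left|\frac{z^\nu-\overline{t^\nu}}{z^\nu-t^\nu}\right|\chi(t)\,dt
$$

solves $\frac12\Delta u=-\chi$ in $W$ and vanishes on $\partial W$. By boundary regularity for the Dirichlet problem, it is smooth up to the two open sides of $W$.

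By Schwarz reflection, $u$ is a convergent series in $\operatorname{Im}z^{l\nu}$, $l\ge1$, near $0$, and in $\operatorname{Im}z^{-l\nu}$, $l\ge1$, near infinity. Expanding the kernel shows that the coefficient of $h$ at $0$ is

$$
c(\chi)=\frac2\pi\int_Wh(t)|t|^{-2\nu}\chi(t)\,dt .
$$

In particular, $u$ is bounded and belongs to $\mathcal U$.

Put $u_R(z)=R^\nu u(z/R)$. Then $\|u_R\|=\|u\|$. Moreover, $u_R\to c(\chi)h$ and $\Delta u_R\to0$ pointwise, so $\mathcal Eu_R\to c(\chi)\mathcal Eh$ pointwise. Since $u_R$ is bounded, $\Pi(Qu_R-u_R)=0$. Lemma A.2 and dominated convergence give

$$
R^{\nu-2}\,\mathbb E[\chi(z(X_0)/R);X_0\in K_j]=\Pi(\mathcal Eu_R)\to c(\chi)\,\Pi(\mathcal Eh).
$$

Also, (A.5) gives $R^{\nu-2}\mathbb P(|X_0|>\varepsilon R,\,X_0\in G)\to0$ for each $\varepsilon>0$.

This proves the asserted convergence for $\psi$ with compact support in $\mathbb R^2\setminus\{0\}$, with a constant $c_{*j}\ge0$ on $K_j$. In particular, $\mathbb P(R\le|X_0|\le2R)\le CR^{2-\nu}$. Summing over dyadic scales gives

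$$
\mathbb P(|X_0|>R)\le CR^{2-\nu},\tag{A.6}
$$

which extends the convergence to all $\psi$ in the statement.

*Step 2: the three constants agree.* Let $\psi$ be continuous with compact support in $K_{j+1}$. Since $S(G)\subset G$, the function $\psi\circ S=\psi\circ A_j$ is continuous with compact support in $K_j$. We have $X_1/R=S(X_0/R)+e_1\iota/R$. Stationarity, uniform continuity, (A.6) and the moments of $e_1$ therefore give $\int\psi\,d\Lambda=\int\psi\circ A_j\,d\Lambda$.

In the coordinate $z$, the map $A_j$ is the identity or the reflection of $W$. Both preserve $h(z)|z|^{-2\nu}dz$. Hence the $c_{*j}$ have a common value $c_*$.

*Step 3: positivity.* Take $U$ as in (A.4) with $s=\nu-1/2$. For a large constant $L_1$, put

$$
\tilde f_R=h-U-L_1-R^{-2}|z|^{\nu+2}.
$$

Let $f_R=\max(\tilde f_R,0)$ on $K_0$ and $f_R=0$ elsewhere. Since $h\le C|z|^{\nu-1}\operatorname{dist}(z,\partial W)$, any point with $f_R>0$ satisfies

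$$
L_1^{1/\nu}\le|z|\le R,\qquad\operatorname{dist}(z,\partial W)\ge c|z|^{1/2}.
$$

Near such a point, $|\nabla^i\tilde f_R|\le C|z|^{\nu-i}$ for $i\le3$, with $C$ independent of $L_1$ and $R$.

On the event $\{\eta\le c'|z|^{1/2}\}$, with $c'$ small, the chain stays in $K$ for six steps and $f_R(X_6)\ge\tilde f_R(z+\zeta)$. Off this event, use $f_R\ge0$. Taylor's formula then gives, wherever $f_R>0$,

$$
Qf_R-f_R\ge c|z|^{\nu-5/2}-C|z|^{\nu-3}-CR^{-2}|z|^\nu\ge-CR^{-2}|z|^\nu,
$$

provided that $L_1$ is large enough. Where $f_R=0$, we have $Qf_R-f_R=Qf_R\ge0$. As $f_R$ is bounded, integration against $\Pi$ yields

$$
\int_{K_0^c}Qf_R\,d\Pi\le CR^{-2}\,\mathbb E[|X_0|^\nu;|X_0|\le CR].
$$

The left-hand side is nondecreasing in $R$. It is positive for large $R$, because $Q$ has a positive density. If $c_*=0$, then $\mathbb P(|X_0|>R)=o(R^{2-\nu})$, and the right-hand side tends to zero. This contradiction proves the lemma. $\square$

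Both sets $\{\pm x_1>1\}$ have positive finite $\Lambda$-measure and $\Lambda$-null boundary. The tail assertion of Theorem 2.1 follows.

### A.2. Proof of Theorem 2.2

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $d_n=-e_n$ and $m_n=y_n-e_n$. Then (2.4) is equivalent to

$$
m_{n+1}=\begin{cases}\theta d_n,&\text{if } d_n\ge m_n,\\ m_n,&\text{if } d_n<m_n.\end{cases}\tag{A.7}
$$

This recursion preserves nonnegativity. Since $0<\theta<1$, it also has the following property.

**(C)** Suppose that two sequences obey (A.7) with the same noise, and are at most $M$ at time $i$, where $M\ge0$. Then they remain at most $M$ up to the first time $n\ge i$ with $d_n\ge M$, and they coincide from time $n+1$ on.

Let $m^{(i)}$ be the sequence started from $0$ at time $i$. A nonzero value of $m_n^{(i)}$ equals $\theta d_l$ for some $l<n$ such that $d_l\ge0$ and $d_t<\theta d_l$ for all $l<t<n$. The expected number of such $l$ is

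$$
\int_0^\infty\frac{\varphi(x)}{1-\Phi(\theta x)}\,dx<\infty .
$$

Hence $M_n=\sup_{i\le n}m_n^{(i)}$ is a.s. finite. It is a fixed function of $(d_{n-1},d_{n-2},\dots)$, so $\mathbb P(d_n\ge M_n)>0$. By the ergodic theorem, $d_n\ge M_n$ for infinitely many negative $n$. At each such time, $m^{(i)}_{n+1}=\theta d_n$ for all $i\le n$.

Therefore $m_n^{(i)}$ is eventually constant as $i\to-\infty$. The limit $m_n\ge0$ solves (A.7) and is a fixed function of the past noise, so it gives a stationary ergodic solution.

If $\tilde m$ comes from any other stationary solution, (C) gives

$$
\mathbb P(\tilde m_n\ne m_n)\le\mathbb P(m_0>M)+\mathbb P(\tilde m_0>M)+\Phi(M)^k
$$

for all $M\ge0$ and $k\ge1$. Letting $k\to\infty$ and then $M\to\infty$ proves uniqueness.

Let $F$ be the distribution function of $m_0$. Stationarity in (A.7) gives

$$
(1-\Phi(x))\,F(dx)=\theta^{-1}\varphi(x/\theta)F(x/\theta)\,dx .
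$$

So $m_0$ has a density $f$. By Mills' ratio, with $\lambda=\theta^{-2}-1$,

$$
f(x)\sim\theta^{-1}x\,e^{-\lambda x^2/2}\qquad(x\to\infty).\tag{A.8}
$$

The moment assertion follows from $y_0=m_0+e_0$.

### A.3. Proof of Theorem 3.1

We use the notation of Section A.1. Fix $s$ with $\max(2,\nu-3)<s<\nu-2$.

**Lemma A.4.** *For all $x$ and all $k\ge1$, $\ \|P^k(x,\cdot)-\Pi\|_{\mathrm{TV}}\le C(1+|x|)^sk^{-s/2}$.*

*Proof.* This is a standard consequence of a polynomial drift condition; compare Douc *et al.* [9]. Run two $Q$-chains independently, except when both lie in a fixed large ball. In that case, couple them so that they agree at the next step with probability at least some $\varepsilon>0$. After their meeting time $T$, keep them together.

Let $D_n=(V(X_{6n})+V(X'_{6n})+L_0)\mathbb 1(T>n)$. If the ball and then $L_0$ are chosen large enough, Lemma A.1 gives

$$
\mathbb E[D_{n+1}\mid\text{past}]\le D_n-c_0D_n^{1-2/s}
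$$

for some $c_0>0$. For $v\ge0$, the map $t\mapsto(t^{2/s}+v)^{s/2}$ is increasing and concave. Also $(t-c_0t^{1-2/s})^{2/s}\le t^{2/s}-2c_0/s$ whenever $t^{2/s}\ge c_0$. By Jensen's inequality,

$$
\bigl(D_n^{2/s}+(2c_0/s)\min(n,T)\bigr)^{s/2}
$$

is a supermartingale. Hence $\mathbb P(T>n)\le Cn^{-s/2}\,\mathbb ED_0$.

Start the second chain from $\Pi$, noting that $\Pi V<\infty$ by (A.5). This proves the bound for $k=6n$. The general case follows because the total variation distance is nonincreasing in $k$. $\square$

Let $\ell_i(z)=\alpha w_i+\beta w_{i+3}$, where $(\alpha,\beta)$ corresponds to $z$. Let $Z$ be a standard planar Brownian motion, and let $\tau$ be its exit time from $W$.

**Lemma A.5.** *Let $k\to\infty$ with $k\equiv l\pmod6$, and let $x_k/\sqrt k\to x\in K_j$. If $X_0=x_k$, then $y_k/\sqrt k$ converges in law to $\ell_{j+l}(Z_{1/6})\mathbb 1(\tau>1/6)$, where $Z_0=z(x)$.*

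*Proof.* Express the walk (A.2) in the coordinate $z$, evaluate it at time $\lfloor6kt\rfloor$ and divide by $\sqrt k$. By Donsker's theorem, this process converges to $Z$, and $\max_{i\le k}|e_i|/\sqrt k\to0$ in probability. By Skorokhod's representation, we may take both convergences to be almost sure. Almost surely, $\tau\ne1/6$, $Z_\tau\ne0$, and $Z$ visits the complement of $\overline W$ immediately after $\tau$.

On $\{\tau>1/6\}$, there is no break up to time $k$ when $k$ is large. Hence $y_k/\sqrt k\to\ell_{j+l}(Z_{1/6})$.

On $\{\tau<1/6\}$, condition (A.3) shows that the break time $\sigma_k$ satisfies $\sigma_k/k\to6\tau<1$. Moreover, $X_{\sigma_k}\in\mathbb R_-^2$ and $|X_{\sigma_k}|\asymp\sqrt k\,|Z_\tau|$. For fixed $n$, (A.1) then gives $X_{\sigma_k+2n}=B^{2n}X_{\sigma_k}+o(\sqrt k)$, so that

$$
\limsup_k|X_{\sigma_k+2n}|/\sqrt k\le C(3/4)^n|Z_\tau| .
$$

For $\varepsilon,\varepsilon'>0$, the strong Markov property and Lemma A.4 yield

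$$
\limsup_k\mathbb P\bigl(|y_k|>\varepsilon'\sqrt k,\ \ \sigma_k+2n\le(1-\varepsilon)k,\ \ |X_{\sigma_k+2n}|\le\varepsilon\sqrt k\bigr)\le C\varepsilon^{s/2}.
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $y_k/\sqrt k\to0$ in probability on $\{\tau<1/6\}$. $\square$

Now let the chain be stationary, and put $R=\sqrt k$. Define $|x|_*=|z(x)|$ on $K$ and $|x|_*=|x|$ on $G$. For $\varepsilon\in(0,1)$, let $I=\mathbb 1(|X_0|_*>\varepsilon R)$ and $y_0'=y_0(1-I)$.

By (A.6),

$$
|\operatorname{Cov}(y_0',\,y_k\mathbb 1(|y_k|>R))|\le C\varepsilon R\,\mathbb E[|y_0|;|y_0|>R]\le C\varepsilon R^{4-\nu}.
$$

By Lemma A.4 and (A.6), for $\varepsilon R\ge1$,

$$
|\operatorname{Cov}(y_0',\,y_k\mathbb 1(|y_k|\le R))|\le CR^{1-s}\,\mathbb E[(1+|X_0|)^{s+1};|X_0|\le C\varepsilon R]\le C\varepsilon^{s+3-\nu}R^{4-\nu}.
$$

The constants in these two bounds do not depend on $\varepsilon$. For fixed $\varepsilon$, we also have $\mathbb E[y_0I]\,\mathbb Ey_k=O(R^{3-\nu})$.

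It remains to treat $\mathbb E[y_0y_kI]$. By Lemmas A.3 and A.5, the finite measures

$$
R^{\nu-2}\,\mathbb P\bigl((y_0,y_k)/R\in\cdot\,,\ I=1\bigr)
$$

converge weakly along $k\equiv l\pmod 6$. Their moments of order $s>2$ are bounded. Indeed, for $i\in\{0,k\}$, stationarity and (A.6) give

$$
\mathbb E[|y_i/R|^sI]\le\mathbb P(I=1)+\mathbb E[|y_0/R|^s;|y_0|>R]=O(R^{2-\nu}).
$$

Consequently, $R^{\nu-4}\mathbb E[y_0y_kI]$ converges to

$$
C_l(\varepsilon)=c_*\sum_{j=0}^2\int_{W\cap\{|z|>\varepsilon\}}\ell_j(z)\,\mathbb E_z[\ell_{j+l}(Z_{1/6});\tau>1/6]\,\frac{h(z)}{|z|^{2\nu}}\,dz .
$$

We have shown that, along $k\equiv l\pmod6$,

$$
\limsup_k|k^{\nu/2-2}\gamma_k-C_l(\varepsilon)|\le C(\varepsilon+\varepsilon^{s+3-\nu}).
$$

Hence $C_l(\varepsilon)$ has a finite limit $C_l$ as $\varepsilon\to0$, and $k^{\nu/2-2}\gamma_k\to C_l$ along this residue class.

Reflection of $W$ exchanges $\ell_j$ and $\ell_{j+3}$. So the sum over $j=0,1,2$ equals half the sum over $j=0,\dots,5$. The function

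$$
\ell:=\sum_{j=0}^5\ell_j=(1-2b+\kappa+4a)(\alpha+\beta)
$$

is positive on $W$, and

$$
\sum_{l=0}^5C_l(\varepsilon)=\frac{c_*}2\int_{W\cap\{|z|>\varepsilon\}}\ell(z)\,\mathbb E_z[\ell(Z_{1/6});\tau>1/6]\,\frac{h(z)}{|z|^{2\nu}}\,dz .
$$

This is positive and increases as $\varepsilon$ decreases. Thus $C_0+\dots+C_5>0$. For $4<\nu<6$, summation gives $\sum_{k\le n}\gamma_k\sim cn^{3-\nu/2}$ with $c>0$, that is, $H=2-\nu/4$.

### A.4. Proof of Theorem 3.2

We use the notation of Section A.2. For $i=1,2$, let $J_i(k)=\mathbb E[(1+m_0)^i\Phi(m_0)^k]$. By (A.8),

$$
\mathbb E[(1+m_0)^i;m_0>x]\sim\frac{x^ie^{-\lambda x^2/2}}{\theta\lambda}.
$$

If $t=-\log\Phi(x)$, then $x\sim(2\log(1/t))^{1/2}$ and $e^{-x^2/2}\sim t\,(4\pi\log(1/t))^{1/2}$ as $t\to0$. In the variable $t$, $J_i$ is a Laplace transform. Karamata's Abelian theorem gives

$$
J_i(k)\sim\theta^{-1}\Gamma(\lambda)(4\pi\log k)^{\lambda/2}(2\log k)^{i/2}k^{-\lambda}.
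$$

In particular, $J_1(k/2)=o(J_2(k))$. It suffices to show that $\gamma_{k+1}\sim J_2(k)$.

We have $\gamma_{k+1}=\mathbb E[y_0\psi_k(m_1)]$, where $\psi_k(x)=\mathbb E[m_{k+1}\mid m_1=x]-\mathbb Em_0$. To estimate $\psi_k(x)$ for $x\ge0$, run (A.7) with the same noise $d_1,\dots,d_k$ from $m_1=x$ and from an independent value $m_1'$ with law $F$. Let $E(x)=\{d_1,\dots,d_k<x\}$. Property (C) gives two cases.

- On $\{m_1'<x\}$, we have $m_{k+1}-m'_{k+1}=(x-m'_{k+1})\mathbb 1_{E(x)}$.
- On $\{m_1'\ge x\}$, both $|m_{k+1}-m'_{k+1}|$ and $x\mathbb 1_{E(x)}$ are at most $m_1'\mathbb 1_{E(m_1')}$.

Since $m'_{k+1}$ has law $F$, the Cauchy–Schwarz inequality yields

$$
|\psi_k(x)-x\Phi(x)^k|\le C\Phi(x)^{k/2}+2J_1(k).\tag{A.9}
$$

Therefore $\mathbb E[m_1\psi_k(m_1)]=J_2(k)+O(J_1(k/2))$.

It remains to bound $\mathbb E|(y_0-m_1)\psi_k(m_1)|$. On $\{d_0<m_0\}$, we have $m_1=m_0$ and $y_0-m_1=e_0$. Since $e_0$ is independent of $m_0$, (A.9) bounds this part by $O(J_1(k/2))$.

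On $\{d_0\ge m_0\}$, we have $m_1=\theta d_0$ and $|y_0-m_1|\le2d_0$. This part is at most

$$
C\int_0^\infty(1+x)^2\Phi(x)^{k/2}\varphi(x/\theta)\,dx+CJ_1(k).
$$

By (A.8), $\varphi(x/\theta)=o(f(x))$ as $x\to\infty$, while any bounded range of $x$ contributes an exponentially small amount. So the last display is $o(J_2(k))$. The asymptotic formula follows, and summing it for $\lambda<1$ gives $H=1-\lambda/2$.

### A.5. Proof of Theorem 3.3

For (a) with $p\ge2$, use model (2.2) with $b$ chosen so that $\nu=8-4H$. For $p=1$ and $q\ge1$, use model (2.4) with $\theta=(3-2H)^{-1/2}$.

For (b) with $p=0$, Theorems 2.1 and 3.1 of [16] state, in particular, that a two-regime TMA model with Gaussian noise has a unique stationary solution and that its ACF decays exponentially.

Let $(p,q)=(1,0)$, and write $\phi_j=\phi_{j1}$. The chain $\{y_n\}$ is irreducible and aperiodic, and compact sets are small. If a stationary solution exists, the chain is therefore ergodic. By [3, Theorem 2.1], this happens if and only if one of the following holds:

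1. $\phi_1<1$, $\phi_2<1$ and $\phi_1\phi_2<1$;
2. $\phi_1=1$, $\phi_2<1$ and $\mu_1>0$;
3. $\phi_1<1$, $\phi_2=1$ and $\mu_2<0$;
4. $\phi_1=\phi_2=1$ and $\mu_2<0<\mu_1$;
5. $\phi_1<0$, $\phi_1\phi_2=1$ and $\mu_2+\phi_2\mu_1>0$.

Let $V(y)=c_1\max(-y,0)+c_2\max(y,0)$. Then $V(\phi_1y)=\varrho_1V(y)$ for $y<0$ and $V(\phi_2y)=\varrho_2V(y)$ for $y>0$, with constants $\varrho_1,\varrho_2$. We can choose $c_1,c_2>0$ so that $\varrho_j\le1$, with equality only if $\phi_j=1$ or case 5 holds. With this choice,

$$
V(y_2)-V(y_0)\le C(1+|e_1|+|e_2|).
$$

Let $|y_0|\to\infty$ within regime $j$. The left-hand side tends to $-\infty$ if $\varrho_j<1$. If $\varrho_j=1$, it tends to a normal variable, whose mean is negative by the conditions on the intercepts. By dominated convergence, for all small $t>0$,

$$
\limsup_{|y|\to\infty}\mathbb E\bigl[e^{t(V(y_2)-V(y))}\mid y_0=y\bigr]<1 .
$$

The geometric ergodic theorem [18, Theorem 15.0.1] now shows that, for all small $t>0$, we have $\mathbb Ee^{tV(y_0)}<\infty$ and

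$$
|\mathbb E[y_k\mid y_0]-\mathbb Ey_0|\le C\rho^ke^{tV(y_0)}
$$

for some $\rho<1$. Hence $\gamma_k=O(\rho^k)$.
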